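# The Number of Bonds Needed to Carry Out the Optimal Plan in a Quadratic Interest Rate Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tenney solved the power utility portfolio problem in the multivariate quadratic interest rate model by assuming that bonds can be combined, with deterministic weights, into a basis with deterministic volatility. We determine how far this assumption can be weakened. Let the short rate be the square of a sum of $k$ independent Ornstein–Uhlenbeck factors with distinct speeds and nonzero long-run mean. Let risk premia be affine and risk aversion exceed one. Then any $2k$ bonds carry out the optimal plan with bounded leverage. No smaller set does, unless it carries out the plan with deterministic weights. Outside that case, with $k\le n<2k$ bonds, a leverage limit $L$ costs at least a constant times $L^{-(n-k+1)}$, although the market is complete. This rate is exact for almost all maturities and initial states. Tenney's basis may fail to exist, and it needs exactly $k(k+3)/2$ bonds when volatility is small and the speeds are non-resonant.

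Classification codes from Journal of Economic Literature: C61, G11, G12.

Key words: quadratic interest rate model, basis transformation, leverage, market completeness, Chebyshev system.

---

We ask how many bonds an investor needs in order to follow a dynamic optimal plan without taking unbounded positions. With $k$ sources of risk the usual answer is $k$. We show that in a basic family of quadratic models the answer is $2k$, whatever the maturities, and we find the cost of having fewer.

Tenney [15] obtained the optimal plan when the state is Gaussian, the short rate is quadratic, and asset volatilities are deterministic. Bonds in the model of Beaglehole and Tenney [3] have volatilities that are affine in the state. He therefore assumed a *non-stochastic basis transformation*, that is, deterministic bond portfolios in which the state dependence cancels. He argued that the continuum of maturities makes this a weak requirement, but left open whether it can be met and how many bonds it takes.

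Related closed forms were found by Kim and Omberg [12] and Liu [13], and optimal bond portfolios in quadratic models are derived in [4]. State-dependent weights can be obtained by inverting the volatility matrix of $k$ assets. The completeness theorems of Anderson and Raimondo [2], Davis and Obłój [6] and Schwarz [14] give conditions under which this matrix is invertible almost everywhere. They do not control the size of the weights. Davison, Escobar-Anel and Zhu [7] minimize gross positions and show that at any one state $k$ instruments suffice. Our count concerns the set of instruments that must be available over all states. We know of no earlier lower bound above $k$ for it.

Theorem 1 gives the threshold $2k$ and the tail of leverage below it. Theorem 2 gives the welfare cost. Theorem 3 treats Tenney's basis. These results concern the squared Gaussian family of Section 1. Theorem 4 shows that the threshold is not peculiar to that family: for given maturities and almost every constant-coefficient model with positive definite quadratic term, it lies between $2k-O(\log k)$ and $2k$.

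The proofs start from Kailath's factorization of the Riccati equation [10] and from the link between Ornstein–Uhlenbeck functionals and reflectionless potentials. That link was found by Ikeda and Taniguchi [9], and is applied to term structures in [1]. With Sturm's oscillation theorem, in the form given by Crum's transformation [5], it shows that the sensitivity of the forward curve is a product of two functions with few zeros. The main new step is to deduce that the equations for a loss of rank with $2k-1$ bonds have only real solutions, all of them simple.

## 1 Economic Framework

Under the risk-neutral measure the $k\times1$ state vector and the short rate satisfy

$$dY=-MY\,dt+dw^Q,\qquad r=r_0+\tfrac12(\rho_0+\rho'Y)^2. \tag{1}$$

The matrix $M$ is symmetric with eigenvalues $0<\mu_1<\dots<\mu_k$. The vector $\rho$ is orthogonal to no eigenvector of $M$, and $\rho_0\neq0$. After a rotation, this says that $r-r_0$ is the square of a sum of $k$ independent Ornstein–Uhlenbeck processes with distinct speeds and nonzero long-run mean. Under the physical measure, $dw=dw^Q-\lambda(Y)dt$ is a Wiener process that generates the filtration. The risk premium $\lambda$ is affine. Primes denote transposes, and dots denote derivatives in the time to maturity $\tau$.

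A zero coupon bond has price $\exp(-\frac12y'P(\tau)y-q(\tau)'y-\zeta(\tau))$, where

$$\dot P=\rho\rho'-MP-PM-P^2,\qquad \dot q=\rho_0\rho-(M+P)q,\qquad P(0)=0,\ q(0)=0. \tag{2}$$

The investor trades cash and $n$ bonds, rolled over at maturities $0<\tau_1<\dots<\tau_n$. Let $G(y)$ be the $k\times n$ matrix with columns $-(P(\tau_j)y+q(\tau_j))$. Bond weights $a$ produce the *exposure* $\sigma=G(Y)a$, and wealth follows

$$dW/W=(r+\sigma'\lambda)\,dt+\sigma'dw.$$

*Leverage* is $|a|_1=\sum_j|a_j|$. The least leverage that produces an affine exposure $\sigma(y)$ is

$$N_\sigma(y)=\inf\{|a|_1: G(y)a=\sigma(y)\}.$$

We call $\sigma$ *static* if $\sigma(y)=G(y)a$ for all $y$ with one fixed $a$. Static exposures form a subspace of dimension at most $n$ in the $k(k+1)$-dimensional space of affine exposures.

The investor maximizes $E[W_T^\gamma/\gamma]$ with $\gamma<0$. If every exposure is available, the indirect utility is $W^\gamma e^{\phi(t,y)}/\gamma$, where $\phi(T,\cdot)=0$ and

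$$\phi_t+(\lambda-My)'\phi_y+\tfrac12\operatorname{tr}\phi_{yy}+\tfrac12|\phi_y|^2+\gamma r+\frac{\gamma\,|\lambda+\phi_y|^2}{2(1-\gamma)}=0. \tag{3}$$

The function $e^{\phi/(1-\gamma)}$ solves a bond pricing equation with a convex quadratic rate. Hence $\phi$ exists for every horizon and is quadratic in $y$, as in [15]. The optimal exposure is

$$\sigma^*(t,y)=(\lambda(y)+\phi_y(t,y))/(1-\gamma),$$

which is affine in $y$ and continuous in $t$.

Throughout, $p=n-k+1$. The letters $c$ and $C$ denote positive constants that do not depend on $L$ or $\epsilon$. Lemmas 1 to 5 are proved in the appendices.

## 2 Carrying Out the Optimal Plan with $n$ Bonds

**Theorem 1** *In model (1), let $\sigma$ be an affine exposure.*

*(a) If $n\ge2k$, then $N_\sigma$ is bounded on $\mathbb R^k$, for every choice of maturities.*

*(b) If $n<2k$ and $\sigma$ is not static, then $N_\sigma$ is not essentially bounded on some ball, for every choice of maturities. No nonzero constant exposure is static when $n<2k$.*

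*(c) Let $k\le n<2k$. Then $G(y)$ has rank $k$ almost everywhere, so the market is complete. If $\sigma$ is not static and $Y$ is a nondegenerate Gaussian vector, then for large $L$*

$$cL^{-p}\le\Pr(N_\sigma(Y)>L)\le CL^{-p}.$$

*The lower bound holds for all maturities, and the upper bound for almost all.*

Proof.

Put $\kappa(y)=\min_{|v|=1}|G(y)'v|/\sqrt{1+|y|^2}$. Where $\kappa>0$, the weights

$$a=G'(GG')^{-1}\sigma\quad\text{satisfy}\quad |a|_1\le C/\kappa(y). \tag{4}$$

(a) By Lemma 3, the forms $v'(P(\tau_j)y+y_0q(\tau_j))$ have no common zero with $v\ne0$ and $(y_0,y)\ne0$. By compactness of the unit spheres, $\kappa$ is bounded below. Now apply (4).

(b) Lemma 4 gives a state $y^*$ at which $\sigma(y^*)$ is outside the range of $G(y^*)$. If $N_\sigma$ were essentially bounded near $y^*$, a limit of bounded weights would put $\sigma(y^*)$ in that range.

Next suppose that $G(y)a$ is constant, so that $\sum a_jP(\tau_j)=0$. By (7) below, the step function $\alpha=\sum a_j1_{(0,\tau_j)}$ is orthogonal to every product $g_1g_2$ of functions in the space $\mathcal S$ of Lemma 1. It has at most $2k-2$ sign changes. We can prescribe $k-1$ simple zeros for each $g_i$. Place them at the sign changes of $\alpha$, with any surplus beyond $\tau_n$. Then $\alpha g_1g_2$ has one sign, so $a=0$.

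(c) In the notation of Appendix B, choose $h\in\mathcal T$ with $k$ zeros beyond $\tau_n$. Then $h\notin\mathcal S$, so after scaling $h$ corresponds to a state $y$. If $G(y)'v=0$, then $g=v'\ell$ has a zero in each of the $n\ge k$ intervals $I_j$, so $v=0$. Thus the polynomial $\det GG'$ is not identically zero.

The lower bound follows from Lemma 4 with $\epsilon=c/(2L)$. The upper bound follows from (4) and Lemma 5.

QED.

Thus $2k-1$ bonds cannot synthesize even one risky asset of constant volatility with locally bounded weights, while $2k$ bonds synthesize all of them. With exactly $k$ bonds, every non-static exposure has infinite expected leverage. For almost all maturities, each further bond raises the tail index by one, until leverage becomes bounded at $n=2k$. The statements that hold for all maturities also apply, date by date, to bonds with fixed maturity dates.

### 2.1 The Cost of a Leverage Limit

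The certainty equivalent of a strategy is $(EW_T^\gamma)^{1/\gamma}$. Let $D(L)$ be the logarithm of the certainty equivalent of $\sigma^*$, less the supremum of the same quantity over strategies with $|a_t|_1\le L$.

**Theorem 2** *Consider model (1) with $\gamma<0$ and any horizon $T>0$.*

*(a) If $n\ge2k$, or if $\sigma^*(t,\cdot)$ is static for every $t$, then $D(L)=0$ for large $L$.*

*(b) Let $k\le n<2k$, and suppose that $\sigma^*(t,\cdot)$ is not static for some $t$. Then $D(L)\ge cL^{-p}$ for large $L$, for all maturities and initial states.*

*(c) Let $k\le n<2k$. For almost all maturities, and every initial state at which $G$ has rank $k$, we have $D(L)\le CL^{-p}$ for large $L$.*

Since $\sigma^*(T,\cdot)=\lambda/(1-\gamma)$, the hypothesis of (b) holds whenever $\lambda$ is not static. In particular it holds for every nonzero constant risk premium.

Proof.

Let $W^*$ be the wealth generated by $\sigma^*$, and write $\mathcal E$ for the stochastic exponential. By (3) and Itô's formula, $(W_t^*)^\gamma e^{\phi(t,Y_t)}$ is a constant times $\mathcal E(\int(\sigma^*-\lambda)'dw)_t$. The integrand is affine in $Y$, so this is a martingale. It defines a measure, with expectation $\hat E$, under which $d\hat w=dw^Q-\sigma^*dt$ is a Wiener process and $Y$ is Gaussian.

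For any other exposure put $\delta=\sigma-\sigma^*$. Then $X=W/W^*=\mathcal E(\int\delta'd\hat w)$, and

$$EW_T^\gamma=E(W_T^*)^\gamma\cdot\hat EX_T^\gamma. \tag{5}$$

The loss from this exposure is therefore $|\gamma|^{-1}\log\hat EX_T^\gamma$. If leverage is bounded, then $\delta$ grows at most linearly in $Y$, and Jensen's inequality gives

$$\text{loss}\ \ge\ -\hat E\log X_T=\tfrac12\hat E\int_0^T|\delta_t|^2dt. \tag{6}$$

(a) In both cases $\sigma^*$ is produced by bounded weights. In the first case this follows from (4). In the second, the weights are deterministic and can be chosen continuous in $t$.

(b) By continuity, $\sigma^*(t_0,\cdot)$ is not static for some $t_0>0$. Apply Lemma 4 to it with $\epsilon=c/(3L)$. On a fixed time interval around $t_0$ we have $|\sigma^*(t,y)-\sigma^*(t_0,y)|\le c/3$ for $y\in O$, and the density of $Y_t$ is bounded below on $O$. Hence every strategy obeying the limit has $|\delta_t|\ge c/3$ whenever $Y_t$ lies in a set of volume at least $c\epsilon^p$. Now apply (6).

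(c) Take maturities as in Lemma 5. By (4), there is a constant $C_1$ such that $\sigma^*$ is produced with leverage at most $L$ wherever $\kappa>C_1/L$. Let $\pi$ be the strategy that does so in those states and holds cash in the others. Put $R_L=(C_2\log L)^{1/2}$, with $C_2$ to be chosen, and

$$\mathcal B=\{|y|\le R_L,\ \kappa(y)\le C_1/L\},\qquad \tilde\delta_t=-\sigma^*(t,Y_t)1_{\mathcal B}(Y_t),\qquad \Xi=\int_0^T|\tilde\delta_t|^2dt.$$

On the event $\{\sup_t|Y_t|\le R_L\}$, the error of $\pi$ is $\tilde\delta$.

Since $\kappa(Y_0)>0$, for large $L$ the set $\mathcal B$ misses a fixed ball around $Y_0$. Outside that ball the densities of $Y_t$, $0<t\le T$, are bounded by $Ce^{-c|y|^2}$. Lemma 5 then gives $\hat E\,\Xi\le CL^{-p}$.

Lemma 5 also bounds the volume of $\mathcal B$ by $CR_L^{k+1}L^{-p}$. Transition densities over a time $u$ are at most $Cu^{-k/2}$, so

$$\eta:=\sup_{t,y}\hat E\Big[\int_t^T|\tilde\delta_u|^2du\,\Big|\,Y_t=y\Big]\le CR_L^2\int_0^T\min(1,u^{-k/2}R_L^{k+1}L^{-p})\,du\longrightarrow0.$$

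As in Khasminskii's lemma, the Markov property gives $\hat E\,\Xi^m\le m!\,\eta^{m-1}\hat E\,\Xi$. Hence $\hat Ee^{(2\gamma^2-\gamma)\Xi}\le1+CL^{-p}$ for large $L$. For $\tilde X=\mathcal E(\int\tilde\delta'd\hat w)$ we have

$$\tilde X_T^\gamma=\mathcal E\Big(2\gamma\int\tilde\delta'd\hat w\Big)_T^{1/2}e^{(\gamma^2-\gamma/2)\Xi}.$$

By the Cauchy–Schwarz inequality, $\hat E\tilde X_T^\gamma\le1+CL^{-p}$.

Now put the fraction $L^{-p}$ of initial wealth in cash and the rest in $\pi$, with no transfers between the two accounts. This respects the limit. Final wealth is at least $(1-L^{-p})W_T^\pi$ and at least $L^{-p}W_0e^{r_0T}$. Use the first bound on $\{\sup|Y_t|\le R_L\}$ and the second on its complement. The change of measure in (5) gives

$$EW_T^\gamma\le(1+CL^{-p})E(W^*_T)^\gamma+CL^{p|\gamma|}\Pr(\sup_t|Y_t|>R_L).$$

The probability is at most $Ce^{-cR_L^2}$. For $C_2$ large, the last term is $O(L^{-p})$.

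QED.

## 3 Basis Transformations

With cash available, a set of bonds admits Tenney's non-stochastic basis exactly when every constant exposure is static. Let $K=k(k+1)/2$. The pairs $(P(\tau),q(\tau))$ lie in a space of dimension $K+k$, so if a basis exists at all, one exists with at most $K+k$ bonds. We now show that the freedom to choose maturities need not save a single bond.

**Theorem 3** *(a) In model (1), suppose that the numbers $\mu_i$ and $\mu_i+\mu_j$, $i\le j$, are all distinct. There is $\epsilon_0(M)>0$ such that, if $|\rho|<\epsilon_0$, then $n$ bonds of any distinct maturities admit a non-stochastic basis if and only if $n\ge k(k+3)/2$.*

*(b) There is a two-factor model of the form (1) in which no set of zero coupon bonds admits such a basis.*

Proof.

We use the notation of Appendix A.

(a) The entries of $\dot P$ span the $K$ products $\psi_i\psi_j$ with $1\le i\le j$. The entries of $\dot q$ add the $k$ products $\psi_0\psi_j$. By (9), each product is a nonzero constant times

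$$e^{-(\omega_i+\omega_j)\tau}\det(\omega_i+H)\det(\omega_j+H).$$

Let $|\rho|\to0$. Then $\omega_i\to\mu_i$, with $\mu_0=0$. On $[0,\infty)$ we have $|\ell|\le|\rho|e^{-\mu_1\tau}$, so $H\to M$ and every derivative of $H$ tends to zero, uniformly. The Wronskian of any subfamily of the displayed functions, divided by its exponential factors, therefore tends uniformly to a nonzero multiple of a Vandermonde determinant.

For small $|\rho|$, then, none of these Wronskians vanishes on $[0,\infty)$. By Pólya's criterion [11, Chapter XI], a nontrivial combination of any $m$ of the products has at most $m-1$ zeros there. It cannot have zero integral over $m$ disjoint intervals.

It follows that $a\mapsto\sum a_jP(\tau_j)$ has rank $\min(n,K)$, and $a\mapsto\sum a_j(P(\tau_j),q(\tau_j))$ has rank $\min(n,K+k)$. The static constant exposures form a space whose dimension is the difference of these ranks. It equals $k$ exactly when $n\ge K+k$.

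(b) Take any $\rho_0\ne0$ and

$$M=\frac1{125}\begin{pmatrix}64&-27\\-27&236\end{pmatrix},\qquad \rho=\frac{\sqrt3}{25}\begin{pmatrix}12\\9\end{pmatrix}.$$

These satisfy the assumptions of Section 1. With $x=\tanh(\tau+\log3)$ and $z=\operatorname{sech}(\tau+\log3)$, substitution in $\dot H=\ell\ell'$ and $\dot\ell=-H\ell$ shows that

$$H=\begin{pmatrix}x^3&-z^3\\-z^3&3x-x^3\end{pmatrix},\qquad \ell=\sqrt3\begin{pmatrix}xz\\z^2\end{pmatrix},\qquad\det H=2x^2-z^2.$$

Hence $\ell_2\det H=(2\ell_1^2-\ell_2^2)/\sqrt3$. By (9), $\ell_0$ is a combination of $\det H$, $\ell_1$ and $\ell_2$. So by (7), $q_2(\tau)$ is a fixed linear combination of the entries of $P(\tau)$. Any portfolio that cancels $P$ also cancels $q_2$.

QED.

In example (b), Tenney's hypothesis fails for the whole continuum of bonds, yet any four bonds carry out the optimal plan with bounded weights.

### 3.1 The General Quadratic Model

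Now let $dY=(b+AY)dt+dw^Q$ and $r=R_0+R_1'Y+\frac12Y'R_2Y$, with constant coefficients and $R_2$ positive definite. Equations (2) become

$$\dot P=R_2+A'P+PA-P^2,\qquad \dot q=R_1+Pb+(A'-P)q.$$

We use a theorem of Wang and Xu [16, Theorem 2.1 and Section 5], which rests on the topology of real projective spaces. If $k\ge5$ and $n\le2k-6\log_2k$, then for any $n$ real symmetric $k\times k$ matrices $P_j$ there are real $v,y\neq0$ with $v'P_jy=0$ for all $j$.

**Theorem 4** *Fix $2k$ distinct maturities. For almost every $(A,b,R_1,R_2)$, these bonds produce every affine exposure with bounded weights. For almost every such parameter, moreover, any $n$ of them fail to produce some constant exposure with locally bounded weights, provided that either $k$ is a power of two and $n<2k$, or $k\ge5$ and $n\le2k-6\log_2k$.*

Proof.

Consider the following conditions on the forms $\beta_j$ of Appendix B, over the complex numbers.

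1. All $2k$ forms have a common zero.
2. A given $2k-1$ of them have a common zero at which $y_0=0$ or their differentials are dependent.
3. A given $n$ of them, restricted to $y_0=0$, have a common zero at which the restricted differentials are dependent.

Since the unknowns are projective, each condition defines a closed algebraic set of tuples $(P(\tau_j),q(\tau_j))$. These tuples are analytic in the parameters, and continuous up to semidefinite $R_2$. So a condition that fails for one parameter value, even with $R_2$ semidefinite, fails for almost all. Lemma 3 shows that conditions 1 and 2 fail in model (1).

For condition 3, take $A=-\operatorname{diag}(\mu_i)$ with distinct sums $\mu_i+\mu_l$, $i\le l$, and $R_2=\epsilon\bar R$. As $\epsilon\to0$, $v'P(\tau_j)y/\epsilon$ tends to

$$\sum_{i\le l}\bar R_{il}\,x_{il}\int_0^{\tau_j}e^{-(\mu_i+\mu_l)u}du.$$

Here the $x_{il}$ are the coefficients of the nonzero polynomial $(v'z)(y'z)$ in $z$. Every square submatrix of the matrix of integrals is nonsingular, since a combination of $m$ real exponentials has at most $m-1$ zeros.

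Let $\bar R$ range over complex symmetric matrices with no zero entry. At a common zero of the $n$ limiting forms, more than $n$ of the $x_{il}$ must be nonzero. Hence the derivative with respect to $\bar R$ is onto $\mathbb C^n$. By Sard's theorem, condition 3 fails for the limiting forms for some complex $\bar R$. Being algebraic, it then fails for some positive definite $\bar R$, and so for $R_2=\epsilon\bar R$ with small $\epsilon$.

Assume that all these conditions fail. The first claim follows as in Theorem 1(a). If $k$ is a power of two, then $2k-1$ forms have $\binom{2k-1}{k}$ distinct zeros. This number is odd, so one zero is real, and it has $y_0\ne0$. If $k\ge5$ and $n\le2k-6\log_2k$, the theorem of Wang and Xu gives a real zero with $y_0=0$. The implicit function theorem continues it to real zeros with $y_0\ne0$.

In either case $v'G(y)=0$ for some state $y$ and some $v\ne0$. As in Theorem 1(b), the constant exposure $v$ cannot be produced with weights that are bounded near $y$.

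QED.

## 4 Conclusion

In the squared Gaussian model there are three different counts. Completeness takes $k$ bonds. Producing every affine exposure with bounded weights takes $2k$. A non-stochastic basis can take $k(k+3)/2$, or may not exist. Tenney's solution can therefore be freed from his basis assumption, but in general it cannot be carried out with bounded leverage using fewer than $2k$ bonds.

For general quadratic models we have proved less. The welfare rate is not established there, and a gap of order $\log k$ in the count remains when $k$ is not a power of two.

## A Zeros of Bond Loadings

Put $H=M+P$ and $\Omega^2=M^2+\rho\rho'$, so that $\dot H=\Omega^2-H^2$. Define a vector $\ell$ and a scalar $\ell_0$ by

$$\dot\ell=-H\ell,\qquad\dot\ell_0=-q'\ell,\qquad\ell(0)=\rho,\qquad\ell_0(0)=\rho_0.$$

Differentiating (2) shows that the two sides of each identity below solve the same linear initial value problem:

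$$\dot P=\ell\ell',\qquad\dot q=\ell_0\ell. \tag{7}$$

In particular $H^2+\ell\ell'=\Omega^2$. So $H$ and $\ell$ are bounded, and all these functions extend analytically to $\tau\in\mathbb R$. Let

$$\mathcal S=\{v'\ell: v\in\mathbb R^k\},\qquad\mathcal T=\mathcal S+\mathbb R\ell_0.$$

Zeros are counted with multiplicity.

**Lemma 1** *The spaces $\mathcal S$ and $\mathcal T$ have dimensions $k$ and $k+1$. A nonzero element of $\mathcal S$ has at most $k-1$ real zeros, and a nonzero element of $\mathcal T$ has at most $k$.*

Proof.

Since $H$ is increasing and bounded, $\int_{\mathbb R}|\ell|^2<\infty$. As $\dot\ell$ is bounded, $\ell\to0$ at $\pm\infty$. For $\tau\ge0$ we have $H\ge M$. So on this half-line $\ell$ decays exponentially, $q$ and $\ell_0$ are bounded, and $\dot\ell_0\to0$. With $V=2|\ell|^2$, differentiation gives

$$\ddot\ell+V\ell=\Omega^2\ell,\qquad\ddot\ell_0+V\ell_0=\rho_0\rho'\ell.$$

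An eigenvector of $\Omega^2$ orthogonal to $\rho$ would be an eigenvector of $M$. So there is none, and the eigenvalues $\omega_1^2<\dots<\omega_k^2$ are simple. Take $\omega_i>0$, and let $\psi_1,\dots,\psi_k$ be the components of $\ell$ in an orthonormal eigenbasis. Put $\omega_0=0$ and $\psi_0=\ell_0-\rho_0\rho'\Omega^{-2}\ell$. Then

$$\ddot\psi_i+V\psi_i=\omega_i^2\psi_i,\qquad 0\le i\le k. \tag{8}$$

None of these functions vanishes at $0$. In particular, $\psi_0(0)=\rho_0\det M^2/\det\Omega^2$.

For $z\ge0$ and $\tau\ge0$, let $\chi=e^{-z\tau}\det(z+H)$ and $\xi=\ell'(z+H)^{-1}\ell$. Then $\dot\chi/\chi=\xi-z$ and $\dot\xi=-V+2z\xi-\xi^2$. Hence $\ddot\chi+V\chi=z^2\chi$. For $z=\omega_i$, the Wronskian of $\chi$ and $\psi_i$ is constant and tends to zero at $+\infty$. By analyticity,

$$\psi_i=c_i\,e^{-\omega_i\tau}\det(\omega_i+H)\quad\text{on }\mathbb R,\qquad c_i\ne0. \tag{9}$$

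So $\psi_0$ is bounded on $\mathbb R$. Each ordered eigenvalue of $H$ is nondecreasing. It equals $-\omega_i$ at most once, because the zeros of $\psi_i$ are isolated, and it is smaller beforehand. Since $H^2\le\Omega^2$, at most $k-i$ eigenvalues of $H$ are below $-\omega_i$ at any $\tau$. Thus $\psi_i$ has at most $k-i$ zeros, all simple by (8).

It remains to prove the following claim, and apply it to $\psi_0,\dots,\psi_k$ and to $\psi_1,\dots,\psi_k$.

*Let $V$ be smooth and bounded, and let $f_0,\dots,f_m$ be nonzero bounded solutions of $\ddot f_i+Vf_i=\nu_if_i$ with distinct $\nu_i$. Suppose that $f_i$ has at most $m-i$ zeros, and that $f_i\to0$ at $\pm\infty$ for $i\ge1$. Then a nontrivial combination of the $f_i$ has at most $m$ zeros.*

The case $m=0$ is trivial. For $m\ge1$, the function $u=\dot f_m/f_m$ solves $\dot u=\nu_m-V-u^2$ on all of $\mathbb R$, and so is bounded. For $i<m$, the function $\tilde f_i=\dot f_i-uf_i$ solves the equation for $f_i$ with the bounded potential $V+2\dot u$. It is bounded, and tends to zero if $f_i$ does.

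The product $f_m\tilde f_i$ tends to zero at $\pm\infty$ and has derivative $(\nu_i-\nu_m)f_mf_i$. So $\tilde f_i\not\equiv0$, and by Rolle's theorem it has at most $m-1-i$ zeros. By induction the claim holds for the $\tilde f_i$.

If $f=\sum b_if_i$ has $m+1$ zeros, then $f_m\frac{d}{d\tau}(f/f_m)=\sum_{i<m}b_i\tilde f_i$ has $m$ zeros. Hence $b_i=0$ for $i<m$, and then $b_m=0$.

QED.

Consequently any $k-1$ points, or any $k$ points, are the full zero set of an element of $\mathcal S$, or of $\mathcal T$, that is unique up to scale.

## B States at Which the Bonds Lose Rank

Associate $g=v'\ell$ with $v$, and $h=y_0\ell_0+y'\ell$ with $(y_0,y)$. By (7),

$$\beta_j:=v'(P(\tau_j)y+y_0q(\tau_j))=\int_0^{\tau_j}gh\,d\tau.$$

Let $Z_n\subset\mathbb P^{k-1}\times\mathbb P^k$ be the set of common complex zeros of $\beta_1,\dots,\beta_n$. Put $\tau_0=0$ and $I_j=(\tau_{j-1},\tau_j)$. Then $(g,h)\in Z_n$ means that $\int_{I_j}gh=0$ for all $j\le n$. The real points with $y_0=1$ are the pairs with $v'G(y)=0$.

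**Lemma 2** *Let $(g,h)\in Z_n$, and let $gh$ have $e$ zeros in $(\tau_n,\infty)$. Then $n+e\le2k-1$. If equality holds, then $g$ and $h$ are multiples of real functions, with exactly $k-1$ and $k$ zeros, and $gh$ has exactly one zero in each $I_j$.*

Proof.

Write a complex analytic function $f$ with finitely many real zeros as $f=Be^{i\theta}$, where $B$ and $\theta$ are real analytic and $B$ has the same zeros as $f$. For an interval $J$ put

$$\nu_J(f)=\#\{\text{zeros of }f\text{ in }J\}+\frac1\pi\int_J|\dot\theta|.$$

This is the average over $\varphi\in(0,\pi)$ of the number of zeros in $J$ of $\operatorname{Re}(e^{-i\varphi}f)=B\cos(\theta-\varphi)$. So Lemma 1 gives $\nu_{\mathbb R}(g)\le k-1$ and $\nu_{\mathbb R}(h)\le k$. Zeros and phases add under multiplication, so $\nu_{\mathbb R}(gh)\le2k-1$.

If $gh$ has no zero in $I_j$, then $\nu_{I_j}(gh)>1$. Otherwise its values on $I_j$ would lie in a closed half-plane through the origin. Having integral zero, they would lie on the boundary line, and then $gh$ would vanish somewhere in $I_j$.

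Thus $\nu_{I_j}(gh)\ge1$ in every case, which proves the inequality. Under equality each $I_j$ contains exactly one zero. Then $g$ and $h$ have $2k-1$ zeros together, so their phases are constant.

QED.

**Lemma 3** *For all distinct positive maturities, $Z_{2k}$ is empty. The set $Z_{2k-1}$ consists of $\binom{2k-1}{k}$ points. They are real, they have $y_0\neq0$, and the differentials of the $\beta_j$ are independent at each of them. A bilinear form that vanishes on $Z_{2k-1}$ is a linear combination of $\beta_1,\dots,\beta_{2k-1}$.*

Proof.

Lemma 2 shows that $Z_{2k}$ is empty and that every point of $Z_{2k-1}$ is real. At such a point $h$ has $k$ zeros, so $h\notin\mathcal S$ and $y_0\ne0$. A complex variety of positive dimension has non-real points, so $Z_{2k-1}$ is finite. By Bézout's theorem it has $\binom{2k-1}{k}$ points, counted with multiplicity.

We now find that many distinct points. Fix a $k$-element set $J\subset\{1,\dots,2k-1\}$. For $s\in\prod_j\bar I_j$, let $h_s\in\mathcal T$ vanish at the $s_j$ with $j\in J$, and let $g_s\in\mathcal S$ vanish at the others. Repeated points are taken as double zeros. Normalize by $g_s(-1)=h_s(-1)=1$. Writing the conditions as divided differences shows, by Lemma 1, that $g_s$ and $h_s$ are continuous in $s$.

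On $I_j$, the product $g_sh_s$ has sign $(-1)^{j-1}$ if $s_j=\tau_j$, and sign $(-1)^j$ if $s_j=\tau_{j-1}$. By the Poincaré–Miranda theorem, there is an interior $s$ at which all the integrals $\int_{I_j}g_sh_s$ vanish. The zeros of $h_s$ determine $J$. So different sets $J$ give different points, and every point has multiplicity one.

Finally, the homogeneous coordinate ring of $\mathbb P^{k-1}\times\mathbb P^k$ in its Segre embedding is Cohen–Macaulay of dimension $2k$ [8]. The $2k-1$ forms reduce its dimension to one, so the ideal they generate has no embedded components. It is reduced at each point of $Z_{2k-1}$, and is therefore radical. A bilinear form vanishing on $Z_{2k-1}$ lies in the degree one part of this ideal.

QED.

**Lemma 4** *Let $n<2k$, and let $\sigma$ be an affine exposure that is not static. Then $\sigma(y^*)$ is outside the range of $G(y^*)$ for some $y^*$. If also $n\ge k$, there are a bounded set $O$ and $c>0$ such that, for all small $\epsilon$, the states $y\in O$ satisfying*

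$$|\sigma(y)-G(y)a|\ge c-\epsilon|a|_1\quad\text{for all }a$$

*have volume at least $c\epsilon^p$.*

Proof.

Let $\beta$ be the bilinear form that equals $v'\sigma(y)$ when $y_0=1$. It is not in the span of $\beta_1,\dots,\beta_n$. The forms of any $2k$ distinct maturities are independent, since they have no common zero while $2k-1$ forms always have one. So we can append maturities $\tau_{n+1}<\dots<\tau_{2k-1}$, one at a time, keeping $\beta$ outside the span. Lemma 3 then gives a real point of $Z_{2k-1}$ with $y_0\ne0$ and $\beta\ne0$. This proves the first statement.

Let $n\ge k$ and $e=2k-1-n$. Near this point, the real points of $Z_n$ form a manifold of dimension $e$. On it $y_0\neq0$, $\beta\ne0$, and the $n$ differentials are independent. We show that $G$ has rank exactly $k-1$ at some point of this manifold.

Let $\mathcal K_h$ be the complex vector space of all $g$ with $\int_{I_j}gh=0$ for $j\le n$, and let

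$$\mathcal D_d=\{h\in\mathbb P^k:\dim\mathcal K_h\ge d\}.$$

If $e=0$, then $\mathcal D_2$ is empty because $Z_n$ is finite. For $2\le d\le e+1$ we claim that $\dim\mathcal D_d\le e-d$, where negative dimension means that the set is empty.

Suppose not. Then some $h\in\mathcal D_d$ vanishes at $m=e-d+1$ prescribed points beyond $\tau_n$. Some nonzero $g\in\mathcal K_h$ vanishes at $d-1$ such points. Equality therefore holds in Lemma 2. So $h$ may be taken real, exactly $m$ of its $k$ zeros lie beyond $\tau_n$, and the others lie in the intervals $I_j$. Since $m<k$, it has a zero $s$ in some $I_j$.

Now choose a real nonzero $\tilde g\in\mathcal K_h$ vanishing at $s$ and at $d-2$ points beyond $\tau_n$. The product $\tilde gh$ has at least $e-1$ zeros beyond $\tau_n$, and it changes sign in each of the $n$ intervals. In $I_j$ it also has a multiple zero, so it has at least three zeros there. The total is at least $(e-1)+(n+2)=2k$, contrary to Lemma 1. This proves the claim.

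The points of $Z_n$ with $\dim\mathcal K_h=d\ge2$ thus form a set of complex dimension at most $(e-d)+(d-1)=e-1$. They cannot fill a real manifold of dimension $e$. So the manifold contains a point $(v^*,y^*)$ at which $G(y^*)$ has rank $k-1$.

Select $k-1$ independent columns of $G(y^*)$. For $y$ near $y^*$, let $v(y)$ be the smooth unit vector orthogonal to these columns of $G(y)$, with $v(y^*)$ parallel to $v^*$. The other $p$ entries of $G(y)'v(y)$ define a map $F$ with $F(y^*)=0$. It is a submersion at $y^*$, because the $n$ differentials are independent. On a small ball $O$ around $y^*$ we have $|v(y)'\sigma(y)|\ge c$, and the set where $|F|\le\epsilon$ has volume at least $c\epsilon^p$. On that set,

$$|\sigma-Ga|\ge|v'\sigma|-|v'Ga|\ge c-\epsilon|a|_1.$$

QED.

**Lemma 5** *Let $k\le n<2k$. For almost all maturities,*

$$\int_{\{\kappa\le\epsilon\}}(1+|y|^2)^{-(k+1)/2}\,dy\le C\epsilon^p.$$

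Proof.

Regard $(\beta_1,\dots,\beta_n)$ as a function of the unit vectors $v$ and $(y_0,y)$ and of the maturities. We show that $0$ is a regular value.

If it is not, then at some zero a vector $a\ne0$ annihilates the image of the derivative. Put $\alpha=\sum a_j1_{(0,\tau_j)}$. Then $\alpha g$ is orthogonal to $\mathcal T$, $\alpha h$ is orthogonal to $\mathcal S$, and $a_jg(\tau_j)h(\tau_j)=0$ for each $j$. By prescribing zeros as in Theorem 1(b), we see that $\alpha g$ has at least $k+1$ sign changes and $\alpha h$ has at least $k$.

The function $\alpha$ jumps only at zeros of $gh$. Cut $(0,\tau_n)$ at these zeros, and discard the intervals on which $\alpha=0$. Between two consecutive remaining intervals, $gh$ has at least one zero. If both $\alpha g$ and $\alpha h$ change sign from one interval to the next, then $gh$ does not, so it has at least two zeros between them. Hence $gh$ has at least $2k+1$ zeros, contrary to Lemma 1.

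By the parametric transversality theorem, for almost all maturities $0$ is a regular value on the compact manifold $S^{k-1}\times S^k$. The set where all $|\beta_j|\le\epsilon$ then has measure at most $C\epsilon^n$.

If $\kappa(y)\le\epsilon$, then at the point $(1,y)/\sqrt{1+|y|^2}$ of $S^k$ all $|\beta_j|\le C\epsilon$ for a set of $v$ of measure at least $c\epsilon^{k-1}$. By Fubini's theorem, these points of $S^k$ have measure at most $C\epsilon^{n-k+1}$. Spherical measure in the coordinates $y$ is the one in the statement.

QED.

## References

[1] Hidemi Aihara. *A Study on Fermionic Wiener Functionals via Stochastic Areas and its Applications.* Dissertation, Ritsumeikan University, 2014.

[2] Robert M. Anderson and Roberto C. Raimondo. Equilibrium in continuous-time financial markets: endogenously dynamically complete markets. *Econometrica*, 76(4):841–907, 2008.

[3] David Beaglehole and Mark Tenney. General solutions of some interest rate contingent claim pricing equations. *Journal of Fixed Income*, September 1991.

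[4] Bond portfolio management with affine and quadratic term structure models: selection, risk management and performance. HAL archive, halshs-00763196.

[5] M. M. Crum. Associated Sturm–Liouville systems. *Quarterly Journal of Mathematics*, 6:121–127, 1955.

[6] Mark Davis and Jan Obłój. Market completion using options. *Banach Center Publications*, 83:49–60, 2008.

[7] Matt Davison, Marcos Escobar-Anel, and Yichen Zhu. Optimal market completion through financial derivatives with applications to volatility risk. arXiv:2202.08148, 2022.

[8] Melvin Hochster and John A. Eagon. Cohen–Macaulay rings, invariant theory, and the generic perfection of determinantal loci. *American Journal of Mathematics*, 93:1020–1058, 1971.

[9] Nobuyuki Ikeda and Setsuo Taniguchi. Quadratic Wiener functionals, Kalman–Bucy filters, and the KdV equation. *Advanced Studies in Pure Mathematics*, 41:167–187, 2004.

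[10] Thomas Kailath. Some new algorithms for recursive estimation in constant linear systems. *IEEE Transactions on Information Theory*, 19:750–760, 1973.

[11] Samuel Karlin and William J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, New York, 1966.

[12] Tong Suk Kim and Edward Omberg. Dynamic nonmyopic portfolio behavior. *Review of Financial Studies*, 9:141–161, 1996.

[13] Jun Liu. Portfolio selection in stochastic environments. *Review of Financial Studies*, 20:1–39, 2007.

[14] Daniel C. Schwarz. Market completion with derivative securities. *Finance and Stochastics*, 21:263–284, 2017.

[15] Mark S. Tenney. Dynamic dynamic-programming solutions for the portfolio of risky assets. 1995. Presented at the General Insurance Convention and ASTIN Colloquium, Glasgow, 1998.

[16] Yang Wang and Zhiqiang Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. *Applied and Computational Harmonic Analysis*, 47:423–446, 2019. arXiv:1605.08034.
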